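# Steerable PDOs Generate Equivariant Layers Beyond Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Jenner and Weiler characterized the equivariant partial differential operators (PDOs) between feature fields by a polynomial steerability constraint. We remove the assumption that the layer is a PDO. For every group $G\le \mathrm{GL}(d,\mathbb R)$ and all finite-dimensional field types, a continuous linear map between smooth fields is equivariant if and only if it is a finite sum of steerable PDOs composed with invariant scalar convolutions. The convex hull of the receptive field is preserved. We then turn to Schwartz fields, where the Lorentz group and its relatives admit non-local layers. For reductive groups and rational field types, we determine exactly which layers factorize in this way. All of them do precisely when the real stabilizers of closed orbits are Zariski dense in the complex ones. This holds for the Lorentz group, but fails for some connected simple groups. As an application, we obtain a unique normal form for all $\mathrm O(p,q)$-equivariant layers between tensor fields.

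## 1 Introduction

Building a symmetry into a neural network requires knowing which linear maps respect it. For PDOs, Jenner and Weiler (2022) reduced this question to a constraint on matrices of polynomials. They also showed that general equivariant maps are convolutions with distributions subject to a second constraint. They solved the first constraint for important compact groups, and did not solve the second in general.

Physics suggests that the first constraint should be enough. An electric field depends non-locally on the charge density, yet it is computed by a *scalar* convolution followed by a gradient. All information about field types sits in the differential operator. For compact groups, statements of this kind are classical and are proved by averaging over the group. Averaging is unavailable for the Lorentz, Galilei and special linear groups.

We show how far the principle extends:

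- For arbitrary groups and representations, steerable PDOs and scalar convolutions generate *all* equivariant layers between smooth fields (Theorem 1).
- For reductive groups, we give a necessary and sufficient condition for a layer between Schwartz fields to be generated in this way. We also characterize the groups for which the condition always holds (Theorem 2). This is our main technical result.
- We derive a unique normal form for $\mathrm O(p,q)$, and give groups with nonzero equivariant layers between field types that admit no nonzero steerable PDO.

Proofs are in the supplementary material.

### 1.1 Related work

**Steerable kernels and PDOs.** Kernel bases for compact groups are due to Lang and Weiler (2021) and Cesa et al. (2022). Shen et al. (2022) treat PDOs for subgroups of $\mathrm{SO}(3)$. For non-compact groups, Zhdanov et al. (2024) parameterize $\mathrm O(p,q)$-steerable kernels on multivector fields, and Garbarz (2026) solves the Lorentz kernel constraint orbit by orbit. Classifying operators also requires controlling how orbits fit together, for instance along the light cone, and how solutions grow at infinity.

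**Covariants of compact groups.** Malgrange proved that smooth covariants of a compact group are combinations of polynomial covariants with smooth invariant coefficients (see Poénaru, 1976). Oksak (1976) and Saidi (2009) extended this to Schwartz functions and distributions. After a Fourier transform, Saidi's theorem factorizes every tempered steerable kernel of a compact group. It is the closest predecessor of our statements, and for compact groups we add only control of supports and growth.

**Covariants of non-compact groups.** Luna (1976) described smooth invariants of reductive groups. Kutzschebauch et al. (2017, Section 7) proved closedness results for modules of smooth covariants of complex reductive groups. Bouaziz and Kamoun (2015) studied invariant vector fields on tangent spaces of symmetric spaces. Polynomial expansions of Lorentz-covariant distributions are classical in field theory (Oksak and Todorov, 1969). Gregory et al. (2026) expand *entire* $\mathrm O(p,q)$-equivariant functions in polynomial covariants.

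The outline of Appendix C, which combines slices, Taylor expansion and rescaling of a flat remainder, follows the approach of Luna and of Kutzschebauch et al. Dyadic decomposition at infinity was used for compact groups by Astengo et al. (2009). What we add is the stabilizer criterion for real groups, together with polynomial bounds that survive the induction. These bounds turn a statement about functions into one about operators.

## 2 Factorization of equivariant layers

### 2.1 Layers as maps between feature spaces

Let $G\le\mathrm{GL}(d,\mathbb R)$. A field $f:\mathbb R^d\to\mathbb R^c$ of type $\rho$ is transformed by $g\in G$ into $x\mapsto\rho(g)f(g^{-1}x)$. We use the feature spaces $C^\infty$, $C_c^\infty$ and the Schwartz space $\mathcal S$, with their usual topologies. A *layer* is a continuous linear map between two feature spaces of the same kind, with types $\rho_{\rm in}$ and $\rho_{\rm out}$. It is *equivariant* if it commutes with $G$ and with translations.

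Let $G$ act on the frequency space $V=\mathbb R^d$ and on the matrix space $W=\mathbb R^{c_{\rm out}\times c_{\rm in}}$ by

$$g\cdot\xi=g^{-T}\xi,\qquad g\cdot w=\rho_{\rm out}(g)\,w\,\rho_{\rm in}(g)^{-1}.$$

For a polynomial $P:V\to W$, write $D(P)=P(\partial)$. The main theorem of Jenner and Weiler states that $D(P)$ is equivariant if and only if $P$ is *steerable*:

$$P(g\cdot\xi)=g\cdot P(\xi)\qquad\text{for all }g\in G,\ \xi\in V.\tag{1}$$

A *scalar layer* is an equivariant layer between one-channel fields of trivial type. Applied channel by channel, it is equivariant for every type. We say that $\Phi$ *factorizes* if it is a finite sum

$$\Phi=\sum_i D(P_i)\,A_i\tag{2}$$

with steerable polynomials $P_i$ and scalar layers $A_i$. Every such sum is equivariant, so the question is the converse.

### 2.2 Smooth fields and arbitrary groups

Let $B\subseteq\mathbb R^d$ be the subspace of vectors $x$ whose orbit $Gx$ is bounded.

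**Theorem 1.** *Let $G\le \mathrm{GL}(d,\mathbb R)$ be any subgroup, and let $\rho_{\rm in},\rho_{\rm out}$ be any finite-dimensional representations. A layer $\Phi$ on $C^\infty$ or on $C_c^\infty$ is equivariant if and only if it factorizes.*

*More precisely, an equivariant $\Phi$ is the convolution with a distribution $T$ of compact support in $B$. The moments*

$$P_k(\xi)=\frac1{k!}\big\langle T,\ x\mapsto(-x^T\xi)^k\big\rangle$$

*are steerable. For some finite $r$, there are $G$-invariant scalar distributions $u_0,\dots,u_r$, supported in the convex hull of $\operatorname{supp}T$, such that*

$$\Phi f=\sum_{k=0}^r D(P_k)(u_k*f).$$

If $\Phi=D(P)$, the moments are the homogeneous parts of $P$, and we recover (1). In general, $\sum_kD(P_k)$ is the formal expansion of $\Phi$ as a PDO of infinite order. The theorem resums this series into finitely many terms. The steerable PDOs are not required to form a finitely generated module.

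**Corollary 1.** *The steerable PDOs are all of the equivariant layers on $C^\infty$ or $C_c^\infty$, for every pair of types, if and only if $B=0$.*

### 2.3 Schwartz fields and reductive groups

For the Lorentz group $B=0$, so all equivariant layers on smooth fields are local. Schwartz fields admit more, such as $e^{it\Box}$, where $\Box$ is the wave operator.

The translation equivariant layers on $\mathcal S$ are exactly the Fourier multipliers $\widehat{\Phi f}=m\hat f$ whose *symbol* $m$ is *slowly increasing*: it is smooth, and each derivative is bounded by a polynomial (Schwartz, 1966, Chapter VII). Real fields correspond to $m(-\xi)=\overline{m(\xi)}$. A change of variables shows that $\Phi$ is equivariant if and only if $m$ satisfies (1).

Let $\mathbf G\le\mathrm{GL}(d,\mathbb C)$ be the Zariski closure of $G$. We call $G$ *reductive* if $\mathbf G$ is reductive and $G$ is open in the group of real points $\mathbf G(\mathbb R)$. A type is *rational* if it extends to an algebraic representation of $\mathbf G$, as all tensor types do. A real frequency $\xi$ is *polystable* if its complex orbit $\mathbf G\cdot\xi$ is closed. Its real and complex stabilizers are denoted $G_\xi\le\mathbf G_\xi$.

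**Stabilizer condition.** A smooth map $m$ satisfies this condition if, at every polystable $\xi$, each homogeneous term of its Taylor series is a finite sum of scalar polynomials times $\mathbf G_\xi$-equivariant polynomials.

**Theorem 2.** *Let $G$ be reductive.*

*(a) An equivariant layer on $\mathcal S$ between rational types factorizes if and only if its symbol satisfies the stabilizer condition. In that case, the $P_i$ in (2) can be any fixed finite set of homogeneous generators of the steerable polynomials over the invariant polynomials.*

*(b) All equivariant layers on $\mathcal S$ between all rational types factorize if and only if $G_\xi$ is Zariski dense in $\mathbf G_\xi$ for every polystable $\xi$.*

The closure of $G_\xi$ always contains the identity component of $\mathbf G_\xi$. So (b) asks only that $G_\xi$ meet each of the finitely many components of $\mathbf G_\xi$.

### 2.4 Examples of layers that do not factorize

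**Sparse stabilizers.** Let $G$ be the orthochronous Lorentz group in $1+1$ dimensions. On frequencies $(\omega,k)$, it is generated by the boosts and by $k\mapsto-k$. Take $\rho_{\rm in}=1$ and $\rho_{\rm out}=\det$. Every real $\varphi\in C_c^\infty((0,\infty))$ gives an equivariant layer on $\mathcal S$, with symbol

$$m(\omega,k)=i\,\operatorname{sign}(k)\,\varphi(k^2-\omega^2).$$

By Zariski density, a steerable polynomial is steerable for all of $\mathrm O(1,1)$. It therefore vanishes at each non-null frequency, since that frequency is fixed by a reflection. There is thus an infinite-dimensional space of equivariant layers, but no nonzero steerable PDO.

Connectedness does not prevent such failures. Let $\mathrm{SL}(2,\mathbb R)$ act on binary cubics. The cubic $X^3+Y^3$ has nonzero discriminant and is polystable. Its real stabilizer is trivial, while its complex stabilizer has order three.

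**Kernels without decay.** Neither theorem extends to maps $C_c^\infty\to C^\infty$. For $\mathrm{SL}(2,\mathbb R)$ on $\mathbb R^2$, the scalar-to-vector kernel $x\mapsto x$ is equivariant. Invariant scalar distributions are constant away from the origin, so their derivatives cannot produce it.

**Non-convex receptive fields.** The convex hull in Theorem 1 is needed. For $\mathrm O(d)$ with $d\ge2$, the kernel $T=\nabla 1_{\{|x|\le1\}}$ is supported on a sphere. Steerable scalar-to-vector PDOs have the form $q(\Delta)\nabla$. A factorization therefore gives $T=\nabla u$ with $u=\sum_k q_k(\Delta)u_k$ compactly supported, which forces $u=1_{\{|x|\le1\}}$.

## 3 Bases for spaces of equivariant layers

The density condition holds for the groups most common in applications.

**Corollary 2.** *All equivariant layers on $\mathcal S$ between rational types factorize if $G$ is compact, or is $\mathrm O(p,q)$, $\mathrm{SO}(p,q)$ or the identity component $\mathrm{SO}_0(p,q)$. For $\mathrm{GL}(d)$, $\mathrm{SL}(d)$ and the real symplectic groups with $d\geq2$, all these layers are PDOs.*

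For $\mathrm O(p,q)$, write $\langle\xi,\xi\rangle$ for the invariant form and $\Box=D(\langle\xi,\xi\rangle)$. Call a polynomial *harmonic* if the wave operator in the variable $\xi$ annihilates it.

**Corollary 3.** *Let $G=\mathrm O(p,q)$ with $p,q\ge1$, and fix rational types. Let $P_1,\dots,P_r$ be a homogeneous basis of the finite-dimensional space of harmonic steerable polynomials. The equivariant layers on $\mathcal S$ are exactly the operators*

$$\Phi=\sum_{i=1}^r\varphi_i(\Box)\,D(P_i)$$

*with slowly increasing $\varphi_i:\mathbb R\to\mathbb R$. The $\varphi_i$ are uniquely determined by $\Phi$.*

For example, every vector-to-vector layer equals $\varphi_1(\Box)+\varphi_2(\Box)\operatorname{grad}\operatorname{div}$. Learning a layer amounts to learning $r$ smooth functions of one variable, with no further conditions on the light cone.

The same method applies to pointwise nonlinearities. It gives a smooth counterpart of the expansion of entire functions by Gregory et al. (2026).

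**Corollary 4.** *Every smooth $\mathrm O(p,q)$-equivariant map from $n$-tuples of vectors to a rational representation is a finite sum of equivariant polynomials with smooth invariant coefficients.*

## 4 Conclusion

Solving the polynomial constraint (1) reduces the design of equivariant layers to the scalar case. On smooth fields this holds for every group. On Schwartz fields with rational types, it holds for exactly those reductive groups whose real stabilizers at polystable frequencies are Zariski dense. We have not treated Schwartz fields for non-reductive groups or non-rational types, and we make no claims about discretization or empirical performance.

## References

- F. Astengo, B. Di Blasio, F. Ricci. Gelfand pairs on the Heisenberg group and Schwartz functions. *J. Funct. Anal.* 256, 2009.
- D. Birkes. Orbits of linear algebraic groups. *Ann. of Math.* 93, 1971.
- A. Borel, Harish-Chandra. Arithmetic subgroups of algebraic groups. *Ann. of Math.* 75, 1962.
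- A. Bouaziz, N. Kamoun. Sur les champs de vecteurs invariants sur l'espace tangent d'un espace symétrique réductif. *J. Lie Theory* 25, 2015.
- G. Cesa, L. Lang, M. Weiler. A program to build E(N)-equivariant steerable CNNs. *ICLR*, 2022.
- A. Garbarz. Bases of steerable kernels for equivariant CNNs: from 2D rotations to the Lorentz group. arXiv:2603.12459, 2026.
- W. Gregory, J. Tonelli-Cueto, N. Marshall, A. Lee, S. Villar. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. *ICLR*, 2026. arXiv:2406.01552.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
- E. Jenner, M. Weiler. Steerable partial differential operators for equivariant neural networks. *ICLR*, 2022. arXiv:2106.10163.
- F. Kutzschebauch, F. Lárusson, G. Schwarz. Homotopy principles for equivariant isomorphisms. *Trans. AMS* 369, 2017.
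- L. Lang, M. Weiler. A Wigner–Eckart theorem for group equivariant convolution kernels. *ICLR*, 2021.
- D. Luna. Slices étales. *Mém. Soc. Math. France* 33, 1973.
- D. Luna. Fonctions différentiables invariantes sous l'opération d'un groupe réductif. *Ann. Inst. Fourier* 26, 1976.
- A. Oksak. On invariant and covariant Schwartz distributions in the case of a compact linear group. *Comm. Math. Phys.* 46, 1976.
- A. Oksak, I. Todorov. On the covariant structure of the two-point function. *Comm. Math. Phys.* 14, 1969.
- V. Poénaru. *Singularités $C^\infty$ en présence de symétrie*. Lecture Notes in Mathematics 510, 1976.
- R. Richardson, P. Slodowy. Minimum vectors for real reductive algebraic groups. *J. London Math. Soc.* 42, 1990.
- A. Saidi. On covariant functions and distributions under the action of a compact group. arXiv:0902.1383, 2009.
- L. Schwartz. *Théorie des distributions*. Hermann, 1966.
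- Z. Shen et al. PDO-s3DCNNs: partial differential operator based steerable 3D CNNs. *ICML*, 2022.
- M. Zhdanov et al. Clifford-steerable convolutional neural networks. *ICML*, 2024.

---

# Supplementary material

## A Proof of the factorization for arbitrary groups

For a compactly supported distribution $U$, let $\mathcal LU(\xi)=\langle U,e^{-x^T\xi}\rangle$. This entire function determines $U$. It satisfies $\mathcal L(P(\partial)U)=P\,\mathcal LU$ and $\mathcal L(g_*U)(\xi)=\mathcal LU(g^T\xi)$, where $\langle g_*U,f\rangle=\langle U,f\circ g\rangle$. We call $U$ invariant if $g_*U=U$ for all $g\in G$.

We first record a form of the classical Ehrenpreis–Malgrange division theorem.

**Lemma 1.** *Let $A$ be a matrix of polynomials on $\mathbb R^n$, and let $U$ be a vector of distributions supported in a compact convex set $K$. Suppose that $\mathcal LU$ is a locally uniform limit of functions $Ah_j$ with $h_j$ entire. Then $U=A(\partial)u$ for a vector $u$ of complex distributions supported in $K$.*

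*Proof.* Finitely generated modules of vectors of entire functions are closed, by Cartan's closure theorem and Theorem B. So $\mathcal LU=Ah$ with $h$ entire.

Hörmander (1990, Theorem 7.6.11) provides an exponent $n_0$, depending on $A$, with the following property. For every Lipschitz plurisubharmonic $\phi$, the entire function $h$ can be changed, keeping $Ah$ fixed, so that

$$\int|h|^2e^{-\phi}(1+|\eta|^2)^{-n_0}\le C\int|Ah|^2e^{-\phi}.$$

Take $\phi(\eta)=2\max_{x\in K}(-x^T\operatorname{Re}\eta)+n_1\log(1+|\eta|^2)$. For large $n_1$, the right side is finite by the Paley–Wiener–Schwartz theorem. The mean value inequality then bounds $|h|$ by a polynomial times $e^{\phi/2}$. By the converse direction of the same theorem, $h=\mathcal Lu$ with $\operatorname{supp}u\subseteq K$. ∎

*Proof of Theorem 1.* Let $\Phi$ be equivariant. By Jenner and Weiler (2022, Section 4), $\Phi f=T*f$, where $\langle T,f\rangle=\Phi(f(-\,\cdot))(0)$. In our notation, their constraint for distributions reads

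$$T=g\cdot(g_*T)\qquad\text{for all } g\in G.\tag{3}$$

**Support.** On $C^\infty$, the distribution $T$ has compact support because it is continuous on $C^\infty$. On $C_c^\infty$, consider the Fréchet space of test functions supported in the unit ball. It is the union of the closed subspaces $\{f:\operatorname{supp}\Phi f\subseteq\{|x|\le n\}\}$, so by Baire's theorem it equals one of them. Letting $f$ approach $\delta_0$ in each channel shows that $\operatorname{supp}T$ is compact.

By (3), the support is $G$-stable, so it lies in $B$. Let $K$ be its convex hull.

**Moments.** Equation (3) says that $\mathcal LT(\xi)=g\cdot\mathcal LT(g^T\xi)$, which is (1) for $\mathcal LT$. The $P_k$ are the homogeneous Taylor terms of $\mathcal LT$, so they are steerable.

**Division.** Choose any linear complement of $B$, and write the dual coordinates as $\xi=(\eta,\theta)$ with $\eta\in B^*$. A distribution with compact support in $B$ is a finite sum

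$$T=\sum_{|\alpha|\le s}T_\alpha\otimes\partial^\alpha\delta_0,$$

where the $T_\alpha$ are distributions on $B$ supported in $\operatorname{supp}T$ (Hörmander, 1983, Theorem 2.3.5). Hence

$$\mathcal LT=\sum_{|\alpha|\le s}\theta^\alpha\mathcal LT_\alpha(\eta),\qquad P_k=\sum_{|\alpha|\le s}\theta^\alpha P_{k\alpha}(\eta),$$

and $\mathcal LT_\alpha=\sum_kP_{k\alpha}$ locally uniformly.

The vectors $(P_{k\alpha})_{|\alpha|\le s}$ lie in a free $\mathbb R[\eta]$-module of finite rank. By Hilbert's basis theorem, those with $k\le r$ generate all the others, for some $r$. Apply Lemma 1 on $B$, with these generators as the columns of $A$, and take real parts. We obtain distributions $v_k$ on $B$, supported in $K$, such that

$$T=\sum_{k\le r}P_k(\partial)v_k.$$

Here $v_k$ acts on a test function through its restriction to $B$.

**Invariance.** By (3) and the steerability of the $P_k$,

$$T=\sum_{k\le r}P_k(\partial)\,g_*v_k\qquad\text{for all }g\in G.\tag{4}$$

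The distribution $g_*v_k$ depends only on $g|_B$, and does so continuously. The group $G|_B$ is bounded, because the orbits of a basis of $B$ are. Its closure $\Gamma$ in $\mathrm{GL}(B)$ is therefore compact. This closure preserves $K$, and (4) extends to it. Integrating (4) against the Haar probability measure of $\Gamma$ proves the theorem, with $u_k=\int_\Gamma\gamma_*v_k\,d\gamma$. ∎

*Proof of Corollary 1.* If $B=0$, then $T$ is supported at the origin, so $\Phi$ is a PDO. If $0\ne x\in B$, convolution with $\int_\Gamma\delta_{\gamma x}\,d\gamma$ is a scalar layer that is not local. ∎

## B Background on reductive groups

The induction in Appendix C passes to stabilizers, which need not be Zariski dense. We therefore work in a slightly larger setting.

### B.1 Basic definitions

A *reductive pair* $(\mathbf G,G)$ consists of a complex reductive group $\mathbf G$ defined over $\mathbb R$, possibly disconnected, and an open subgroup $G$ of $\mathbf G(\mathbb R)$. From now on, $V$ and $W$ are any finite-dimensional real vector spaces whose complexifications carry algebraic representations of $\mathbf G$ defined over $\mathbb R$.

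The Zariski closure of $G$ has finite index in $\mathbf G$ and is reductive. So complete reducibility, the Reynolds projection onto invariant polynomials, and Hilbert's finiteness theorem are available for both $G$ and $\mathbf G$.

A *covariant* is a map $F:V\to W$ with $F(gx)=gF(x)$ for all $g\in G$. An *invariant* is a real-valued covariant for the trivial action. For an algebraic subgroup $\mathbf H$ defined over $\mathbb R$, let $\mathcal P(V)^{\mathbf H}$ denote the real polynomial maps $V\to W$ whose complexification is $\mathbf H$-equivariant.

A smooth covariant is *admissible* if, at each polystable $x\in V$, its homogeneous Taylor terms lie in the graded module $\mathbb R[V]\,\mathcal P(V)^{\mathbf G_x}$. This is the stabilizer condition. Admissibility is preserved by sums, by multiplication with smooth invariants, and by composition with linear automorphisms of $V$ that commute with $\mathbf G$. Every $P\in\mathcal P(V)^{\mathbf G}$ is admissible, since $P(x+\cdot)$ is $\mathbf G_x$-equivariant.

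Choose homogeneous generators $p_1,\dots,p_s$ of $\mathbb R[V]^G$ of degrees $e_j\ge1$, and a common multiple $e$ of these degrees. Set

$$\nu_V=\Big(\sum_jp_j^{2e/e_j}\Big)^{1/(2e)},$$

with $\nu_V=0$ and $e=1$ if $s=0$. The function $\nu=\nu_V$ is continuous, invariant and positively homogeneous of degree one. It is smooth where it is positive. We call a closed $G$-stable set *small* if $\nu$ is bounded on it, or equivalently if all invariant polynomials are. Small sets need not be compact.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\psi(t)=\chi(t)-\chi(2t)$, which is supported in $[1/2,2]$. We use the seminorms

$$\|F\|_n=\max_{|\alpha|\le n}\ \sup_{|x|\le n}|\partial^\alpha F(x)|.$$

### B.2 Growth along orbits

We cite two facts (Richardson and Slodowy, 1990; Borel and Harish-Chandra, 1962; Birkes, 1971).

1. A point $x\in V$ is polystable if and only if $Gx$ is closed.
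2. For a suitable Euclidean norm, the vectors of minimal length in their $G$-orbit form a closed cone $M$ of polystable points. This cone meets the closure of every $G$-orbit.

Invariant polynomials separate closed complex orbits, so $\nu>0$ on $M\setminus\{0\}$. By homogeneity, $|x|\le C\nu(x)$ on $M$. In particular, $M$ meets every small set in a compact set.

**Lemma 2.** *For each $c>0$ there are integers $R,L$ with the following property. Whenever $\nu(x)\le c$, some $g\in G$ satisfies*

$$|gx|<R,\qquad\|g\|_V+\|g^{-1}\|_W\le L(1+|x|)^L.$$

*Consequently, every smooth covariant $F$ supported in $\{\nu\le c\}$ satisfies*

$$|\partial^\alpha F(x)|\le C_\alpha(1+|x|)^{L(|\alpha|+1)}\,\|F\|_{|\alpha|+R}.\tag{5}$$

*Proof.* The closure of $Gx$ contains a point of $M$ with the same value of $\nu$. So $Gx$ meets a fixed open ball of radius $R$.

Let $h(t)$ be the infimum of all $\tau$ such that every $x$ with $\nu(x)\le c$ and $|x|\le t$ is moved into this ball by some $g$ with $\|g\|_V+\|g^{-1}\|_W\le\tau$. Each $g$ works on an open set, so $h(t)$ is finite by compactness. The group $G$ is a union of connected components of $\mathbf G(\mathbb R)$, hence semialgebraic. By the Tarski–Seidenberg theorem, $h$ is semialgebraic. Being also nondecreasing, it is polynomially bounded.

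For (5), differentiate the identity $F=g^{-1}F(g\,\cdot)$ at $x$. ∎

### B.3 Slices

Let $x\in V$ be polystable, and put $\mathbf H=\mathbf G_x$ and $H=G_x$. By Matsushima's criterion, $(\mathbf H,H)$ is a reductive pair. Choose a real subspace $N$ whose complexification is an $\mathbf H$-stable complement to the tangent space of $\mathbf Gx$ at $x$.

Luna's slice theorem (1973) provides an $\mathbf H$-invariant polynomial $b$ on $N_{\mathbb C}$ with $b(0)\ne0$ and the following properties. With $N_b=\{b\neq0\}$, the map $\mathbf G\times_{\mathbf H}N_b\to V_{\mathbb C}$, $[g,y]\mapsto g(x+y)$, is étale. So is the induced map $N_b/\!/\mathbf H\to V_{\mathbb C}/\!/\mathbf G$. Together they give an isomorphism

$$\mathbf G\times_{\mathbf H}N_b\;\cong\;V_{\mathbb C}\times_{V_{\mathbb C}/\!/\mathbf G}(N_b/\!/\mathbf H).\tag{6}$$

We need the following real consequences. Let $P_1,\dots,P_r$ generate $\mathcal P(V)^{\mathbf G}$ over $\mathbb R[V]^{\mathbf G}$.

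**Lemma 3.** *There are $\varepsilon>0$ and an open $H$-stable set $S\subseteq N$ containing $\{\nu_N\le4\varepsilon\}$, where $\nu_N$ is defined using $H$, such that:*

*(i) The map $[g,y]\mapsto g(x+y)$ is a diffeomorphism from $G\times_HS$ onto an open set $\Omega\subseteq V$. The set $G(x+\{\nu_N\le4\varepsilon\})$ is closed in $V$.*

*(ii) If $y\in S$ is polystable for $\mathbf H$, then $x+y$ is polystable for $\mathbf G$.*

*(iii) Every $Q\in\mathcal P(N)^{\mathbf H}$ can be written on $S$ as $Q(y)=\sum_ic_i(y)P_i(x+y)$, with smooth $H$-invariant functions $c_i$.*

*Proof.* Choose an open neighborhood $O$ of the image of $0$ in $N_b/\!/\mathbf H$, in the classical topology, on which the map to $V_{\mathbb C}/\!/\mathbf G$ is injective. Let $\mathbf S\subseteq N_b$ be the preimage of $O$, and let $\mathbf U\subseteq V_{\mathbb C}$ be the preimage of its image. By (6), $\mathbf G\times_{\mathbf H}\mathbf S\to\mathbf U$ is biholomorphic. Put $S=\mathbf S\cap N$.

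Every $\mathbf H$-invariant polynomial is a complex polynomial in the generators of $\mathbb R[N]^H$. So for small $\varepsilon$, the set $\{\nu_N\le4\varepsilon\}$ maps into a compact subset $O_1$ of $O$.

(i) The real map is injective because $G\cap\mathbf H=H$. It is a local diffeomorphism because its differential complexifies to an isomorphism.

Let $z$ be a limit of points of $G(x+\{\nu_N\le4\varepsilon\})$. Its image in $V_{\mathbb C}/\!/\mathbf G$ lies in the image of $O_1$, so $z\in\mathbf U$. The bundle projection $\mathbf U\to\mathbf Gx$ sends $z$ to a limit of points of $Gx$. Since $Gx$ is closed, this limit is $gx$ with $g\in G$. Then $g^{-1}z$ is a real point of $x+\mathbf S$, so $z\in\Omega$. The set in question is closed in $\Omega$, and hence contains $z$.

(ii) The orbit $\mathbf G(x+y)$ is closed in $\mathbf U$, and $\mathbf U$ is a union of closed fibers of the quotient map.

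(iii) Take coordinate rings in (6), tensor with $W$, and take $\mathbf G$-invariants. This shows that the maps $P_i(x+\cdot)$ generate the $\mathbf H$-equivariant regular maps $N_b\to W_{\mathbb C}$ over the $\mathbf H$-invariant regular functions. Apply this to $Q$ and take real parts on $S$. ∎

By (i), a smooth $H$-invariant $u$ on $N$ with support in $\{\nu_N\le4\varepsilon\}$ extends to a smooth invariant $Eu$ on $V$. We set $Eu(g(x+y))=u(y)$ on $\Omega$, and $Eu=0$ elsewhere. The linear map $E$ is continuous by the closed graph theorem.

## C Factorization of smooth covariants

Throughout, $(\mathbf G,G)$ is a reductive pair, and $P_1,\dots,P_r$ are homogeneous generators of $\mathcal P(V)^{\mathbf G}$ over $\mathbb R[V]^{\mathbf G}$, of degrees $d_i$.

**Theorem 3.** *A smooth covariant $F$ can be written as $\sum_ia_iP_i$ with smooth invariants $a_i$ if and only if it is admissible. If $F$ is admissible and slowly increasing, the $a_i$ can be chosen slowly increasing.*

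Necessity was noted in B.1. We prove sufficiency first for small supports, with bounds, and then in general.

### C.1 Covariants with small support

Call an assignment $F\mapsto a$, not necessarily linear, *controlled* if for every $n$ there is an $n'$, independent of $F$, such that

$$\|a\|_n\le n'(1+\|F\|_{n'})^{n'}.$$

Continuous linear maps are controlled. So are finite sums and compositions of controlled assignments.

**Proposition 1.** *Let $Z$ be small. To every admissible $F$ supported in $Z$, one can assign smooth invariants $a_i$ with $F=\sum_ia_iP_i$ in a controlled way. The $a_i$ are supported in a small set that does not depend on $F$.*

*Proof.* The last assertion can always be arranged by multiplying by $\chi(\nu/c)$ for a large $c$.

We use induction on the dimension of $\mathbf G$, and then on its number of components. So assume the proposition for all reductive pairs whose complex group is a proper subgroup of $\mathbf G$. For the trivial group, this assumption is empty.

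Write $V=V_0\oplus V_1$ and $x=(z,v)$, where $V_0$ is the space of $\mathbf G$-fixed vectors and $V_1$ is its stable complement. Put $\mu(x)=\nu_{V_1}(v)$. Any two generating sets are related by matrices of invariant polynomials, so we may take the $P_i$ to depend only on $v$. Since $\mathbb R[V]^G=\mathbb R[V_0]\otimes\mathbb R[V_1]^G$, a dilation reduces the problem to

$$Z=\{|z|\le1,\ \mu\le1\}.$$

**Step 1: supports away from the fixed vectors.** We first prove the proposition for the set $Z_1=\{|z|\le1,\ 1/2\le\mu\le2\}$.

Every $x$ in the compact set $Z_1\cap M$ is polystable and has $\mathbf G_x\ne\mathbf G$. Take the slice of Lemma 3 at $x$ and put $\beta_x=E(\chi(\nu_N/\varepsilon))$. This nonnegative invariant equals $1$ near $x$. So a finite sum $\beta=\sum_l\beta_{x_l}$ is at least $1$ on $Z_1\cap M$. It is then at least $1$ on all of $Z_1$, because continuous invariants are constant on orbit closures.

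Choose a smooth $\eta:\mathbb R\to\mathbb R$ with $\eta(t)=1/t$ for $t\ge1$. The invariants $\theta_l=\beta_{x_l}\eta(\beta)$ sum to $1$ on $Z_1$. It thus suffices to treat a single product $\theta F$, where $\theta=\theta_l$ and $x=x_l$.

Define $\tilde F(y)=(\theta F)(x+y)$ on $S$, and extend it by zero to $N$. This is a smooth $H$-covariant supported in $\{\nu_N\le2\varepsilon\}$, and it depends continuously and linearly on $F$.

The map $\tilde F$ is admissible for $(\mathbf H,H)$. Indeed, let $y\in S$ be polystable. Then $x+y$ is polystable by Lemma 3(ii), and $\mathbf H_y$ is a subgroup of $\mathbf G_{x+y}$ that preserves $N_{\mathbb C}$. The Taylor terms of $\tilde F$ at $y$ are the restrictions to $N$ of those of $\theta F$ at $x+y$, so they lie in $\mathbb R[N]\,\mathcal P(N)^{\mathbf H_y}$. Outside $S$, all Taylor terms vanish.

By induction, $\tilde F=\sum_jb_jQ_j$ with controlled smooth $H$-invariants $b_j$, where the $Q_j$ generate $\mathcal P(N)^{\mathbf H}$. Write $Q_j=\sum_ic_{ji}P_i(x+\cdot)$ by Lemma 3(iii), and put

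$$a_i=E\Big(\chi\big(\nu_N/(2\varepsilon)\big)\sum_jb_jc_{ji}\Big).$$

These functions are controlled. The covariants $\theta F$ and $\sum_ia_iP_i$ agree on $x+S$ and vanish outside $\Omega$, so they are equal.

**Step 2: removing the Taylor series along $V_0$.** Now let $F$ be supported in $Z$. Let $F_k(z,v)$ be the Taylor term of degree $k$ of $v\mapsto F(z,v)$ at $v=0$.

The point $(z,0)$ is polystable with stabilizer $\mathbf G$. So admissibility gives $F_k(z,\cdot)\in\sum_i\mathbb R[V_1]P_i$. Both $F_k(z,\cdot)$ and the $P_i$ are covariants, so the Reynolds projection of $G$ lets us take the coefficients in $\mathbb R[V_1]^G$.

In this step, let $p_j,e_j,e$ be the data that define $\mu$. Choosing a linear right inverse in each degree, we get

$$F_k=\sum_ia_{ik}P_i,\qquad a_{ik}(z,v)=\sum_\gamma a_{ik\gamma}(z)\,p(v)^\gamma.$$

The last sum runs over the finitely many multi-indices with $\sum_je_j\gamma_j=k-d_i$. Each $a_{ik\gamma}$ is a fixed linear combination of components of $\partial_v^\alpha F(z,0)$ with $|\alpha|=k$.

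For $t\ge1$ we have

$$\chi(t\mu)\,p^\gamma=t^{d_i-k}\,h_\gamma(t^{e_1}p_1,\dots,t^{e_s}p_s),$$

where $h_\gamma(w)=\chi\big((\sum_jw_j^{2e/e_j})^{1/(2e)}\big)w^\gamma$ lies in $C_c^\infty(\mathbb R^s)$. Let $d_*=\max_id_i$. The chain rule gives

$$\|\chi(t\mu)a_{ik}\|_n\le C_{k,n}\,t^{\,ne+d_*-k}\,\|F\|_{n+k},\tag{7}$$

with constants $C_{k,n}\ge1$ that are nondecreasing in $n$. Define

$$t_k=2^{k+1}C_{k,k}(1+\|F\|_{2k}),\qquad \bar a_i=\sum_{k\ge0}\chi(t_k\mu)\,a_{ik}.$$

For $k>ne+d_*$, estimate (7) bounds the $n$-th seminorm of the $k$-th term by $2^{-k}$. The finitely many other terms are bounded by a polynomial in a seminorm of $F$. So the series converges in $C^\infty$, and the $\bar a_i$ are controlled invariants supported in $Z$.

Each cutoff equals $1$ near $V_0$. Therefore all derivatives of

$$F'=F-\sum_i\bar a_iP_i$$

vanish on $V_0$. This remainder is admissible, controlled, and supported in $Z$.

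**Step 3: the flat remainder.** We first show that $F'(z,v)=0$ whenever $\mu(v)=0$. For $t\ge1$, apply Lemma 2 on $V_1$ to the vector $tv$. This gives $g_t\in G$ with $|g_tv|<R/t$, such that $\|g_t^{-1}\|_W$ grows at most polynomially in $t$. Flatness implies that $F'(z,v)=g_t^{-1}F'(z,g_tv)$ tends to zero as $t\to\infty$, which proves the claim.

For $j\ge0$, set

$$F^j(z,v)=\psi(\mu(v))\,F'(z,2^{-j}v).$$

These maps are admissible and supported in $Z_1$. Since $\sum_{j\ge0}\psi(2^jt)=1$ for $0<t\le1$, the claim just proved gives

$$F'(z,v)=\sum_{j\ge0}F^j(z,2^jv)\qquad\text{at every point.}\tag{8}$$

By flatness and Taylor's formula, $\|F^j\|_n\le2^{-nj}\Lambda_n$, where $\Lambda_n=1+C_n\|F'\|_{2n}$ is nondecreasing in $n$.

Step 1 is not linear, so we normalize before applying it. Let

$$\lambda_j=\sup_n\ \|F^j\|_n/\Lambda_n.$$

Fix $l$. For $n\ge l$, the quotient is at most $2^{-lj}$. For $n<l$, it is at most $\|F^j\|_l$. Hence

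$$\lambda_j\le\Lambda_l\,2^{-lj}\qquad\text{for every }l.\tag{9}$$

If $\lambda_j=0$, then $F^j=0$ and we put $a_i^j=0$. Otherwise, apply Step 1 to $F^j/\lambda_j$, whose $n$-th seminorm is at most $\Lambda_n$ for every $n$, and multiply the result by $\lambda_j$. In both cases,

$$F^j=\sum_ia_i^jP_i,\qquad\|a_i^j\|_n\le\lambda_j\,n'(1+\Lambda_{n'})^{n'},\tag{10}$$

and all the $a_i^j$ are supported in one small set. By (8) and homogeneity, $F'=\sum_ia_i'P_i$ with

$$a_i'(z,v)=\sum_{j\ge0}2^{jd_i}a_i^j(z,2^jv),$$

provided that this series converges.

By (5), the $n$-th seminorm of its $j$-th term is at most

$$C_n'\,2^{j(d_*+n+L(n+1))}\,\|a_i^j\|_{n+R}.$$

Insert (10), and then (9) with $l=d_*+n+L(n+1)+1$. The resulting bound is $2^{-j}$ times a polynomial in finitely many of the $\Lambda$'s, and this polynomial does not depend on $j$. So the series converges in $C^\infty$ and is controlled. The invariants $a_i=\bar a_i+a_i'$ complete the induction. ∎

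### C.2 General covariants

*Proof of Theorem 3.* Let $F$ be admissible. Put

$$F^0=\chi(\nu)F,\qquad F^j(x)=\psi(\nu(x))\,F(2^jx)\quad(j\ge1).$$

These maps are admissible and supported in $\{\nu\le2\}$, and $F(x)=\sum_jF^j(2^{-j}x)$. Proposition 1 gives $F^j=\sum_ia_i^jP_i$. After multiplying by fixed cutoffs, we may assume that $a_i^0$ is supported in $\{\nu\le4\}$, and $a_i^j$ in $\{1/4\le\nu\le4\}$ for $j\ge1$. The locally finite sums

$$a_i(x)=\sum_{j\ge0}2^{-jd_i}a_i^j(2^{-j}x)\tag{11}$$

are then smooth invariants with $F=\sum_ia_iP_i$.

Suppose that $F$ is slowly increasing. Each seminorm of $F^j$ is then bounded by a polynomial in $2^j$. Because the assignment is controlled, the same holds for $a_i^j$. By (5), each $|\partial^\alpha a_i^j(y)|$ is bounded by a polynomial in $2^j$ and $|y|$.

At a point $x$, at most six terms contribute to (11) and to its derivatives. Each of them has $j=0$ or $2^j\le4\nu(x)\le C|x|$. So every derivative of $a_i$ is polynomially bounded. ∎

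## D Proof of the stabilizer criterion

*Proof of Theorem 2.* Here $G$ is Zariski dense in $\mathbf G$, so the steerable polynomials are exactly the elements of $\mathcal P(V)^{\mathbf G}$. A complex symbol satisfying (1) meets the stabilizer condition if and only if its real and imaginary parts are admissible. For homogeneous $P$, the symbol of $D(P)$ is $i^{\deg P}P$.

(a) If $\Phi$ factorizes, its symbol is a sum of steerable polynomials times smooth invariant functions. It therefore satisfies the condition.

Conversely, apply Theorem 3 to the real and imaginary parts of the symbol. This gives $m=\sum_ka_kP_k$ with complex, slowly increasing, invariant $a_k$. Let $\tilde A_k$ be the multiplier with symbol $i^{-d_k}a_k$, and put $A_kf=\operatorname{Re}(\tilde A_kf)$ for real $f$. Each $A_k$ is a scalar layer on $\mathcal S$. Taking real parts in $\Phi f=\sum_kD(P_k)\tilde A_kf$ gives (2).

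(b) The Taylor terms of an equivariant symbol at $\xi$ are $G_\xi$-equivariant. If $G_\xi$ is Zariski dense in $\mathbf G_\xi$, they are $\mathbf G_\xi$-equivariant, and (a) applies.

For the converse, let $\xi$ be polystable, and suppose that the Zariski closure $\mathbf H'$ of $H=G_\xi$ is a proper subgroup of $\mathbf H=\mathbf G_\xi$. The group $\mathbf H'$ is reductive and defined over $\mathbb R$, so $\mathbf G/\mathbf H'$ is an affine variety defined over $\mathbb R$. Its regular functions separate points. Hence there is a real regular function $w$ on $\mathbf G$ that is fixed under right translation by $\mathbf H'$, but not by $\mathbf H$. It lies in a finite-dimensional rational representation $W$. Take this representation as $\rho_{\rm out}$, and let $\rho_{\rm in}$ be trivial.

Using Lemma 3 at $\xi$, define

$$F(g\cdot(\xi+y))=\chi(\nu_N(y)/\varepsilon)\ g\cdot w$$

on $\Omega$, and $F=0$ elsewhere. This is well defined because $H$ fixes $w$, and it is a smooth covariant by Lemma 3(i). Its support is small, since $y\mapsto p(\xi+y)$ is an $H$-invariant polynomial whenever $p$ is a $G$-invariant one. By (5), $F$ is slowly increasing.

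The symbols $F(\zeta)+F(-\zeta)$ and $i(F(\zeta)-F(-\zeta))$ both define real equivariant layers on $\mathcal S$. Since $F(\xi)=w$, at least one of them has a value at $\xi$ that is not fixed by $\mathbf H$. This violates the stabilizer condition in degree zero, so that layer does not factorize. ∎

## E Proofs for important groups

*Proof of Corollary 2.* We check the criterion of Theorem 2(b).

Let $G$ be compact with Lie algebra $\mathfrak g$, and use an invariant inner product. Every element of $\mathbf G$ has the form $ke^{iX}$ with $k\in G$ and $X\in\mathfrak g$. Suppose that it fixes a real $\xi$. The function $t\mapsto|e^{itX}\xi|^2$ is convex, has derivative zero at $0$, and takes equal values at $0$ and $1$. It is therefore constant on $[0,1]$. This gives $X\xi=0$, and then $k\xi=\xi$. So $G_\xi$ meets every component of $\mathbf G_\xi$.

For the orthogonal groups, a nonzero polystable $\xi$ is non-null, since orbits of null vectors have $0$ in their closure. Its complex stabilizer is the orthogonal or special orthogonal group of $\xi^\perp_{\mathbb C}$. The special orthogonal group is connected. In the case of $\mathrm O(p,q)$, the second component contains a real reflection.

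For the remaining groups, every orbit has $0$ in its closure. So $0$ is the only polystable point, and $G_0=G$ is dense in $\mathbf G$. All continuous invariants are constant, so the scalar layers in (2) are multiples of the identity. ∎

*Proof of Corollary 3.* Every polynomial has a unique expansion $\sum_k\langle\xi,\xi\rangle^kh_k$ with harmonic $h_k$. This classical decomposition holds in every signature, as one sees by complexifying, and it commutes with $G$. So the $P_i$ form a free basis of the steerable polynomials over the invariant ring $\mathbb R[\langle\xi,\xi\rangle]$. There are finitely many of them by Hilbert's theorem. By Corollary 2 and Theorem 2(a), every equivariant layer has the form (2) with these $P_i$.

Let $a$ be the symbol of a scalar layer. It is even, hence real. Choose null vectors $n,n'$ with $\langle n,n'\rangle=1$, and put $\varphi(t)=a(n-tn'/2)$. This function is slowly increasing. By Witt's theorem, nonzero vectors with the same value of $\langle\xi,\xi\rangle$ lie in one orbit. So $a(\xi)=\varphi(-\langle\xi,\xi\rangle)$ for $\xi\ne0$, and by continuity at $0$ as well. The scalar layer is thus $\varphi(\Box)$. Conversely, every slowly increasing $\varphi$ gives a scalar layer.

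For uniqueness, suppose that $\sum_k\varphi_k(\Box)D(P_k)=0$, and fix $c\ne0$. The harmonic polynomial $\sum_k\varphi_k(-c)\,i^{d_k}P_k$ vanishes on the real quadric $\langle\xi,\xi\rangle=c$, which is Zariski dense in the irreducible complex quadric. It is therefore divisible by $\langle\xi,\xi\rangle-c$. If it were nonzero, its top-degree part would be harmonic and divisible by $\langle\xi,\xi\rangle$, contradicting the uniqueness of the harmonic expansion. So $\varphi_k(-c)=0$ for all $k$ and all $c\neq0$, and continuity gives $\varphi_k=0$. ∎

*Proof of Corollary 4.* Let $x\in(\mathbb R^d)^n$ be polystable, and let $U$ be the span of its entries. We claim that $U$ is nondegenerate.

Write $U=U_0\oplus U_1$, where $U_0$ is the radical of the form on $U$. Choose an isotropic subspace $U_0'$ that is dual to $U_0$ and orthogonal to $U_1$. Consider the isometry that acts by $t$ on $U_0$, by $t^{-1}$ on $U_0'$, and trivially on $(U_0\oplus U_0')^\perp$. As $t\to0$, it moves $x$ to a limit whose entries span $U_1$. The orbit is closed and rank is constant on it, so $U_0=0$.

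The real stabilizer of $x$ is therefore $\mathrm O(U^\perp)$, which is Zariski dense in the complex stabilizer. Every smooth covariant is thus admissible, and Theorem 3 applies. ∎
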